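# The Exact Worst-Case Tail of Hilbert-Valued Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence balls for kernel mean embeddings and other vector averages of sequential data rest on tail bounds for the norm of a martingale. The standard bounds depend on the conditional covariances only through their traces. We determine the best possible bound of this kind. For continuous martingales of total variance at most one, the largest value of $P(\|M_1\|>r)$ over all Hilbert spaces is $P(\max_{t\le1}\{B_t^2+1-t\}>r^2)$, where $B$ is a real Brownian motion. We also give the exact worst case for every time-varying boundary and under an additional operator-norm constraint. In discrete time this yields explicit Bernstein-type inequalities with the optimal leading constant at every confidence level. As an application, we obtain confidence balls for kernel treatment effects after adaptive experiments, and show that a two-armed design with one policy switch rules out any smaller constant.

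## 1 INTRODUCTION

Many estimators in learning theory are averages of vectors observed *sequentially*. Examples include kernel mean embeddings, stochastic gradients and importance-weighted scores from bandit algorithms. Their errors are martingales in a Hilbert space. When the data are collected adaptively, the conditional covariance of each increment depends on the past, and the error need not have a Gaussian limit.

The usual remedy is the dimension-free inequality of Pinelis (1994). If the increments satisfy $\|d_k\|\le a_k$ with $\sum_k a_k^2\le1$, then

$$P\Big(\max_k\|M_k\|\ge r\Big)\le 2e^{-r^2/2}.\tag{1}$$

Its Bernstein and empirical Bernstein versions replace the ranges by conditional variances, but keep the leading constant $\sqrt{2\log(2/\alpha)}$ at level $\alpha$ (Pinelis, 1994; Martinez-Taboada and Ramdas, 2024). Any slack in this constant persists however many observations are collected.

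The optimal constant is known in two special cases. For real continuous martingales it is a quantile of the maximum of $|B|$. For Gaussian vectors of given total variance it was found by Székely and Bakirov (2003). To our knowledge, the problem has remained open for martingales in every dimension above one: *given only a variance budget, how likely can the norm be to exceed a given radius?*

We answer this question. Specifically, *i)* we compute the worst-case probability of crossing an arbitrary boundary under joint constraints on the trace and the operator norm of the covariance; *ii)* we identify the resulting fixed-time law through an explicit Laplace transform; *iii)* we prove finite-sample inequalities in discrete time whose leading constants are the quantiles of this law and cannot be lowered; and *iv)* we derive confidence balls for adaptive experiments and show that the worst case is approached by a simple bandit design.

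The proof projects each increment onto the current direction of the martingale. This leaves a scalar process with a bounded variance rate. The main step is to show that the largest variance rate is the worst one, once the boundary has been replaced by a suitable monotone envelope.

Section 2 discusses earlier work and Section 3 states the problem. Section 4 solves it in continuous time, and Section 5 treats discrete time. Section 6 gives the application, Section 7 compares constants, and Section 8 describes the limits of the results. Proofs are in the appendix.

## 2 RELATED WORKS

Dimension-free martingale inequalities were developed by Kallenberg and Sztencel (1991), who reduce Hilbert-valued martingales to planar ones, and by Pinelis (1994) and Hayes (2005). Juškevičius and Šileikis (2026) revisit bounded increments and recover (1). Time-uniform bounds go back to Robbins and Siegmund (1970), and modern versions appear in Howard et al. (2020) and Chugg et al. (2023). Exact extremal tails were found by Bentkus (2001) for one-sided deviations of real martingales with bounded increments, and by Székely and Bakirov (2003) for Gaussian quadratic forms. Our upper bounds come with matching constructions. Hence no inequality under the same constraints can have a smaller limit as the increments become small.

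Several ingredients of our argument are known. Radial and tangential motions appear in online linear optimization (McMahan and Orabona, 2014) and in the time-homogeneous control problem of Cox and Robinson (2023). Comparison of martingales with diffusions through convexity is due to Hajek (1985). We adapt the three-copy proof of convexity of Hobson (1998), adding a step that handles a moving absorbing barrier. The Ornstein–Uhlenbeck treatment of square-root boundaries and its hypergeometric formulas are classical (Breiman, 1967; Shepp, 1967).

In adaptive experiments, predictable variance weights restore normality for scalar targets (Hadad et al., 2021; Bibaut et al., 2021). Zenati et al. (2025) study the RKHS-valued doubly robust scores used in Section 6. They show that trace-normalized covariances can fail to converge, and they test for a zero effect along a learned direction. Section 6 gives a confidence ball for the whole effect without convergence of the covariances.

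## 3 PROBLEM STATEMENT

### 3.1 Martingales with a variance budget

All Hilbert spaces are real and separable, and all martingales start at zero unless a starting point is specified. Fix an integer $\nu\ge1$. Let $\mathcal M_\nu$ be the class of continuous square-integrable martingales $(M_t)_{t\ge0}$, in any Hilbert space $\mathcal H$, whose operator quadratic variation is $\int_0^t\Sigma_s\,ds$ with

$$\operatorname{Tr}\Sigma_s\le1,\qquad \|\Sigma_s\|_{\rm op}\le1/\nu.\tag{2}$$

The operators $\Sigma_s$ may depend on the past in any way. For $\nu=1$ the second constraint follows from the first, so only the total variance is restricted. When the trace equals one, $\nu$ is a lower bound on the effective rank.

### 3.2 Target quantity

For any function $g:[0,\infty)\to[0,\infty]$, define the worst-case crossing probability

$$\Pi_\nu(g):=\sup_{M\in\mathcal M_\nu}P\big(\|M_t\|>g(t)\text{ for some }t\ge0\big).$$

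The crossing event is an open set of continuous paths, so $g$ needs no regularity. Setting $g(t)=\infty$ means that the process is not inspected at time $t$. The definition therefore covers fixed-time bounds, finitely many interim analyses and confidence sequences.

### 3.3 Why Gaussian and scalar calibrations fail

Every centered Gaussian vector of total variance one has norm at most $1.96$ with probability at least $0.95$ (Székely and Bakirov, 2003). A real member of $\mathcal M_1$ is a time-changed Brownian motion, and the corresponding radius is about $2.241$. Neither radius is valid in the plane.

**Example 3.1 (One change of direction).** Fix $r>1$. Take independent symmetric steps of length $n^{-1/2}$ along the first axis of $\mathbb R^2$ until
$$\|M_k\|^2-k/n>r^2-1.$$
From then on, take symmetric steps of the same length orthogonal to the current position. Each orthogonal step adds exactly $1/n$ to the squared norm. Thus $\|M_n\|>r$ exactly when the change occurs by step $n$. By Donsker's theorem and the continuity of the limit law (Proposition 4.5),
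$$P(\|M_n\|>r)\longrightarrow P\Big(\max_{t\le1}\{B_t^2+1-t\}>r^2\Big).$$
This limit exceeds $0.10$ at $r=1.96$ and exceeds $0.05$ at $r=2.26$.

We show next that no other strategy does worse than this one, in any dimension.

## 4 THE EXTREMAL LAW

From now on $B$ is a standard Brownian motion in $\mathbb R^\nu$, and
$$Q_t:=\|B_t\|^2/\nu .$$
The process $Q$ is a continuous strong Markov process, and $Q_t-t$ is a martingale.

### 4.1 Radial projection and scalar comparison

For $M\in\mathcal M_\nu$, let $w_t=M_t/\|M_t\|$, with $w_t=0$ at the origin. Itô's formula gives
$$Z_t:=\|M_t\|^2-\int_0^t\operatorname{Tr}\Sigma_s\,ds=2\int_0^t\|M_s\|\,\langle w_s,dM_s\rangle .$$
Only the projection of the increment onto $w_s$ enters $Z$. By (2),

$$\|M_t\|^2\le Z_t+t,\qquad d\langle Z\rangle_t\le\frac4\nu\,(Z_t+t)\,dt.\tag{3}$$

We will also need random clocks. Call a pair $(Z,\Lambda)$ *$\nu$-admissible* if $Z$ is a continuous real local martingale, $\Lambda$ is continuous, adapted and nondecreasing, $Z_0=\Lambda_0=0$, and

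$$Z+\Lambda\ge0,\qquad d\langle Z\rangle\le\frac4\nu\,(Z+\Lambda)\,d\Lambda.\tag{4}$$

The pair $(Q_t-t,\,t)$ satisfies the second relation with equality. The next lemma is the reason that it is extremal.

**Lemma 4.1 (Convexity below a nondecreasing barrier).** *Let $c:[0,T]\to(0,\infty)$ be Lipschitz and nondecreasing. For $0\le t\le T$ and $0\le y\le t+c(t)$, put*
$$u(t,y):=P\big(Q_s-s\ge c(s)\text{ for some }s\in[t,T]\ \big|\ Q_t=y\big),$$
*and let $D=\{(t,y):0\le t<T,\ 0\le y<t+c(t)\}$. Then:*

*(a) $u$ is smooth on $D$ and $u_t+u_y+(2y/\nu)u_{yy}=0$ there;*

*(b) $u(t,y)\to1$ as $(t,y)\to(t_0,t_0+c(t_0))$, for every $t_0<T$;*

*(c) $u_{yy}\ge0$ on $D$.*

**Proposition 4.2 (Scalar comparison).** *For every $\nu$-admissible pair and every nondecreasing $c:[0,\infty)\to[-\infty,\infty]$,*
$$P\big(Z_s>c(\Lambda_s)\text{ for some }s\big)\le P\big(Q_t-t>c(t)\text{ for some }t\big).$$

### 4.2 Exact crossing probabilities

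Define the envelope of a boundary $g$ by
$$c_g(t):=\inf_{s\ge t}\{g(s)^2-s\}.$$
It is nondecreasing. Once $\|M_t\|^2-t$ exceeds $c_g(t)$, tangential motion guarantees a crossing of $g$.

**Theorem 4.3 (Worst case for an arbitrary boundary).** *For every integer $\nu\ge1$ and every $g:[0,\infty)\to[0,\infty]$,*
$$\Pi_\nu(g)=P\big(Q_t-t>c_g(t)\text{ for some }t\ge0\big).$$
*The supremum is unchanged if one restricts to $\mathcal H=\mathbb R^{\nu+1}$.*

The fixed-time problem is governed by the random variable
$$R_\nu:=\max_{0\le t\le1}\big(Q_t+1-t\big)^{1/2}.$$

**Corollary 4.4 (Fixed-time and time-uniform bounds).**

*(a) For every $r\ge0$,*
$$\sup_{M\in\mathcal M_\nu}P(\|M_1\|>r)=\sup_{M\in\mathcal M_\nu}P\Big(\max_{t\le1}\|M_t\|>r\Big)=P(R_\nu>r).$$

*(b) If $g(t)^2-t$ is nondecreasing, then $\Pi_\nu(g)$ is the probability that $\|B\|/\sqrt\nu$ crosses $g$.*

Both boundaries in (a) have envelope $r^2-1$ on $[0,1]$ and $+\infty$ afterwards. In (b) the envelope is $g(t)^2-t$ itself. The corollary therefore follows directly from the theorem. For $\nu=1$, part (b) says that any such boundary calibrated for a real Brownian motion is valid in every Hilbert space at the same level.

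### 4.3 Closed forms

Write $\bar\Phi$ for the standard normal upper tail and ${}_1F_1$ for Kummer's function. For $r>1$, set $\theta_r=\log\{r^2/(r^2-1)\}$.

**Proposition 4.5 (Law of $R_\nu$).** *The law of $R_\nu$ is continuous and carried by $(1,\infty)$. For $r>1$, we have $P(R_\nu>r)=P(\tau\le\theta_r)$, where*
$$\mathbb E\,e^{-\lambda\tau}=1\big/{}_1F_1(\lambda;\nu/2;\nu/2),\qquad\lambda>0.$$
*For $\nu=1$ and $x=\theta_r^{-1/2}$,*

$$4e^{-1/4}\{\bar\Phi(x)-\bar\Phi(3x)\}\le P(R_1>r)\le4e^{(\theta_r-1)/4}\,\bar\Phi(x).\tag{5}$$

*In particular, $P(R_1>r)\sim4\bar\Phi(r)$ as $r\to\infty$.*

The ratio of the exact tail to the right side of (1) is thus asymptotic to $\sqrt{2/\pi}\,/r$. We write $q_{\nu,\alpha}$ for the smallest $r$ with $P(R_\nu>r)\le\alpha$. Appendix B proves the results of this section.

## 5 DISCRETE-TIME MARTINGALES

Let $M_k=d_1+\dots+d_k$ be a square-integrable $\mathcal H$-valued martingale for a filtration $(\mathcal F_k)$. Define
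$$\Sigma_k=\mathbb E[d_k\otimes d_k\mid\mathcal F_{k-1}],\qquad v_k=\max\{\operatorname{Tr}\Sigma_k,\ \nu\|\Sigma_k\|_{\rm op}\},\qquad V_k=\sum_{j\le k}v_j .$$
For $\nu=1$, $V_k$ is the usual predictable variation.

**Theorem 5.1 (Finite-sample inequalities).** *Suppose that $\|d_k\|\le b$ for all $k$. Let $\sigma>0$, $r>1$ and $\beta\in(0,1)$.*

*(a) For every integer $\nu\ge1$,*
$$P\Big(\exists k:\ V_k\le\sigma^2,\ \|M_k\|>r\big\{\sigma+5b\sqrt{\nu\log(3/\beta)}\big\}\Big)\le P(R_\nu>r)+\beta .$$

*(b) For $\nu=1$,*
$$P\Big(\exists k:\ V_k\le\sigma^2,\ \|M_k\|>r\big\{\sigma+b\sqrt{\log(1/\beta)}\big\}\Big)\le P(R_1>r)+\beta .$$

*(c) For $\nu=1$, every nondecreasing $g$ and every $\eta>0$,*
$$P\Big(\exists k:\ \|M_k\|>g\big((1+\eta)V_k+(1+\eta^{-1})b^2\log(1/\beta)\big)\Big)\le\Pi_1(g)+\beta .$$

Boundedness can be dropped in the limit. Consider a martingale difference array $(d_{n,k})_{k\le n}$ in spaces $\mathcal H_n$ that may change with $n$.

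**Assumption 5.2 (Budget and negligible increments).** For every $\varepsilon>0$, we have $P(V_{n,n}>1+\varepsilon)\to0$ and
$$\sum_{k\le n}\mathbb E\big[\|d_{n,k}\|^2\,\mathbf 1\{\|d_{n,k}\|>\varepsilon\}\mid\mathcal F_{n,k-1}\big]\xrightarrow{p}0 .$$

**Theorem 5.3 (Exact asymptotic tail).** *Under Assumption 5.2, for every $r>1$,*
$$\limsup_{n\to\infty}P\Big(\max_{k\le n}\|M_{n,k}\|>r\Big)\le P(R_\nu>r).$$
*Conversely, for each $r>1$ there are conditionally symmetric arrays in $\mathbb R^{\nu+1}$ with $\|d_{n,k}\|^2=v_{n,k}=1/n$ and $P(\|M_{n,n}\|>r)\to P(R_\nu>r)$.*

In particular, the vector Azuma inequality has the sharp limiting form
$$\lim_{n\to\infty}\ \sup_{M:\ \|d_k\|\le1}P\big(\|M_n\|>r\sqrt n\big)=P(R_1>r),\qquad r>1,$$
in every Hilbert space of dimension at least two. Appendix C proves both theorems.

## 6 PRACTICAL PROCEDURE AND SHARPNESS

### 6.1 Confidence balls from predictable weights

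Suppose that we observe scores $\varphi_t\in\mathcal H$ with $\mathbb E[\varphi_t\mid\mathcal F_{t-1}]=\Psi$. The procedure has three steps.

1. Before round $t$, form a positive estimate $\hat s_t^2$ of $\max\{\operatorname{Tr}\Sigma_t,\nu\|\Sigma_t\|_{\rm op}\}$, where $\Sigma_t$ is the conditional covariance of $\varphi_t$. For $\nu=1$ only the trace is needed.
2. Compute $\hat\Psi_n=\sum_{t\le n}\hat s_t^{-1}\varphi_t\big/\sum_{t\le n}\hat s_t^{-1}$.
3. Report the ball around $\hat\Psi_n$ of radius $\rho_n=q_{\nu,\alpha}\sqrt n\big/\sum_{t\le n}\hat s_t^{-1}$.

**Corollary 6.1 (Coverage).** *If $d_{n,t}=(\varphi_t-\Psi)/(\sqrt n\,\hat s_t)$ satisfies Assumption 5.2, then*
$$\liminf_{n\to\infty}P\big(\|\hat\Psi_n-\Psi\|\le\rho_n\big)\ge1-\alpha .$$

The coverage event is $\{\|M_{n,n}\|\le q_{\nu,\alpha}\}$, so this follows from Theorem 5.3. On that event, $\|\hat\Psi_n\|\pm\rho_n$ covers $\|\Psi\|$ whether or not $\Psi=0$. The intervals $\langle f,\hat\Psi_n\rangle\pm\rho_n\|f\|$ also cover $\langle f,\Psi\rangle$ for all $f$ at once.

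### 6.2 Two-armed adaptive experiments

Let $K$ be a measurable kernel with $K(y,y)\le1$ and a separable RKHS. At round $t$, an arm $I_t\in\{0,1\}$ is drawn with known predictable probabilities $\pi_t(\cdot)$. A fresh outcome $Y_t$ is then drawn from a fixed law $P_{I_t}$.

Let $\mu_a$ be the mean embedding of $P_a$, and assume that $\gamma_a:=\mathbb E_{P_a}\|K(\cdot,Y)-\mu_a\|^2>0$. The target is $\Psi=\mu_1-\mu_0$, whose norm is the kernel treatment effect.

Suppose that arm $a$ has been pulled $N$ times before round $t$. Let $\hat\mu_a$ be its empirical embedding, with $\hat\mu_a=0$ if $N=0$. Let $\hat\gamma_a=\{1+\sum_j\|K(\cdot,Y_j)-\hat\mu_a\|^2\}/(1+N)$, where the sum runs over those pulls. We use the doubly robust score (Zenati et al., 2025) and a plug-in trace estimate:
$$\varphi_t=\hat\mu_1-\hat\mu_0+(2I_t-1)\frac{K(\cdot,Y_t)-\hat\mu_{I_t}}{\pi_t(I_t)},\qquad \hat s_t^2=\frac{\hat\gamma_0}{\pi_t(0)}+\frac{\hat\gamma_1}{\pi_t(1)} .$$

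**Proposition 6.2 (Validity and sharpness).** *Take $\nu=1$, and allow the policy to depend on the horizon $n$.*

*(a) Suppose that $\pi_t(a)\ge c_\pi t^{-\xi}$ for both arms, with constants $c_\pi>0$ and $\xi\in[0,1)$. Then the ball has asymptotic coverage at least $1-\alpha$.*

*(b) Replace $q_{1,\alpha}$ by any smaller constant. There exist a kernel, two outcome laws, and policies for which the limit inferior of the miscoverage exceeds $\alpha$. The policies change their propensities at most once and keep them bounded away from zero.*

Appendix D contains the proof.

## 7 NUMERICAL VALUES

The table compares radii at unit total variance. The brackets for $q_{1,\alpha}$ come from evaluating (5).

| $\alpha$ | Gaussian vectors | Real martingales | Hilbert martingales, $q_{1,\alpha}$ | Bound (1) |
|---|---|---|---|---|
| 0.10 | 1.645 | 1.960 | [1.98, 2.02] | 2.448 |
| 0.05 | 1.960 | 2.241 | [2.26, 2.29] | 2.716 |
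| 0.01 | 2.576 | 2.807 | [2.81, 2.83] | 3.255 |

At level $0.05$, the exact constant asymptotically saves more than 28% of the observations that (1) requires for a given radius.

For a finite-sample comparison, take $10^4$ increments of norm at most one. Inequality (5) gives $P(R_1>2.29)<0.049$. Theorem 5.1(b) with $\beta=0.001$ then gives a 95% radius below $236$, while (1) gives $271.6$.

## 8 DISCUSSION

The largest crossing probability allowed by a variance budget is a Brownian crossing probability for a monotone envelope of the boundary. Dimension $\nu+1$ already suffices to approach it.

The results are exact for continuous martingales and in the limit of small increments. We do not claim that the terms in $b$ in Theorem 5.1 are optimal, and earlier inequalities can be better when $b/\sigma$ is not small. The optimality in Section 6 concerns the radius around the weighted mean, not confidence sets with other centers. Non-integer $\nu$ and the exact extremal problem for a fixed number of steps are not treated.

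# Appendix

Appendix A lists the standard facts that we use. Appendices B, C and D prove the results of Sections 4, 5 and 6, respectively.

## A BACKGROUND

We use the following facts, together with standard scalar stochastic calculus (Kallenberg, 2002).

**(F1) Squared norm** (Métivier, 1982). A continuous square-integrable Hilbert-valued martingale $M$ has a continuous nondecreasing trace variation $A$, and $\|M\|^2-A=2\int\langle M,dM\rangle$. For a locally bounded predictable process $h$, the quadratic variation of $\int\langle h,dM\rangle$ has differential at most $\|h\|^2dA$. In the setting of (2), it equals $\langle h,\Sigma h\rangle\,dt$.

**(F2) Interior regularity** (Doob, 1984). Consider space-time Brownian motion in a bounded open set. The probability that it exits through a given Borel part of the boundary is a smooth function of the starting point. It solves $\partial_tv+\frac12\Delta v=0$.

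**(F3) Randomization** (Kallenberg, 2002). A probability kernel into a Polish space can be realized as a measurable function of its argument and an independent uniform variable.

**(F4) Maximal inequalities.** A nonnegative supermartingale started at one ever exceeds $e^x$ with probability at most $e^{-x}$ (Ville). For a Hilbert-valued martingale with predictable trace variation $V$, Lenglart's inequality gives
$$P\Big(\max_{k\le n}\|M_k\|>\varepsilon\Big)\le\delta/\varepsilon^2+P(V_n>\delta).$$

## B PROOFS FOR THE EXTREMAL LAW

### B.1 Proof of Lemma 4.1

**Part (a).** Extend $c$ as a constant to slightly negative times. The function $v(t,x)=u(t,\|x\|^2/\nu)$ is the probability that space-time Brownian motion leaves
$$\{(t,x):t<T,\ \|x\|<\varrho(t)\},\qquad \varrho(t)=\sqrt{\nu(t+c(t))},$$
through the lateral boundary. By (F2), $v$ is smooth and solves the backward heat equation.

The map $\rho\mapsto v(t,\rho e_1)$ is even. The operator $\rho^{-1}\partial_\rho$ maps smooth even functions to smooth even functions, because $f'(\rho)/\rho=\int_0^1f''(s\rho)\,ds$. Hence $u$ is smooth in $y=\rho^2/\nu$ up to $y=0$. In this variable, $\frac12\Delta$ becomes $\partial_y+(2y/\nu)\partial_y^2$.

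**Part (b).** The function $\varrho$ is positive and Lipschitz, say with constant $\ell$. Start at time $t$ from $x\ne0$ with $\|x\|=\varrho(t)-\delta$. The displacement along $x/\|x\|$ is a real Brownian motion $W$. The boundary is reached whenever $W_s\ge\delta+\ell s$ for some $s\le T-t$. This probability tends to one as $\delta\to0$, provided $T-t$ stays bounded away from zero.

**Part (c).** Put $\bar u(t,z)=u(t,z+t)$. Fix a starting time $t_0$. Let $Q^1,Q^2,Q^3$ be independent copies of the diffusion $Q$, and set $Z^i_s=Q^i_s-s$, started from $Z^i_{t_0}=z_i$.

Let $H_i$ be the first time $s$ at which $Z^i_s\ge c(s)$, and define
$$U^i_s=\bar u\big(s\wedge H_i,\,Z^i_{s\wedge H_i}\big).$$
By the Markov property, $U^i_s$ is the conditional probability of $\{H_i\le T\}$ given the past of $Q^i$. It is therefore a bounded martingale. It is continuous before $T$ by (a) and (b), and at $T$ by martingale convergence.

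By independence, $Z^iU^j$ is a martingale in the joint filtration whenever $i\ne j$. We proceed in two steps.

*Step 1: chords that end on the barrier.* Let $a=c(t_0)$ and $-t_0\le z_1<z_2<a$. We claim that

$$(a-z_1)\{1-\bar u(t_0,z_2)\}\ \ge\ (a-z_2)\{1-\bar u(t_0,z_1)\}.\tag{6}$$

Consider the martingale
$$G=(a-Z^1)(1-U^2)-(a-Z^2)(1-U^1).$$
Let $\zeta$ be the first time at which $Z^1=Z^2$ or $Z^2=a$, capped at $T$. Before $\zeta$ we have $Z^1_s<Z^2_s<a\le c(s)$, since $c$ is nondecreasing. Neither copy reaches the barrier before $\zeta$, so $U^i_\zeta=\bar u(\zeta,Z^i_\zeta)$. There are three cases.

- If $Z^1_\zeta=Z^2_\zeta$, then $G_\zeta=0$.
- If $Z^2_\zeta=a$, then $G_\zeta=(a-Z^1_\zeta)(1-U^2_\zeta)\ge0$.
- Otherwise $\zeta=T$ and $U^1_\zeta=U^2_\zeta=0$, so $G_\zeta=Z^2_\zeta-Z^1_\zeta>0$.

Optional stopping gives $G_{t_0}\ge0$, which is (6).

*Step 2: general chords.* Let $-t_0\le z_1<z_2<z_3<c(t_0)$, and consider the martingale
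$$J=(Z^3-Z^2)U^1+(Z^2-Z^1)U^3-(Z^3-Z^1)U^2 .$$
Let $\zeta$ now be the first time at which two neighboring copies meet or $Z^3$ reaches the barrier, capped at $T$. Again $U^i_\zeta=\bar u(\zeta,Z^i_\zeta)$ for every $i$.

- If two neighbors meet at $\zeta$, then $J_\zeta=0$.
- If they do not and $Z^3_\zeta=c(\zeta)$, then $U^3_\zeta=1$ and
$$J_\zeta=(c(\zeta)-Z^1_\zeta)(1-U^2_\zeta)-(c(\zeta)-Z^2_\zeta)(1-U^1_\zeta).$$
This is nonnegative by the deterministic inequality (6), applied at time $\zeta$.
- Otherwise $\zeta=T$ and every $U^i_\zeta$ vanishes, so $J_\zeta=0$.

Hence $J_{t_0}\ge0$. This is the convexity inequality for $\bar u(t_0,\cdot)$ at $z_1<z_2<z_3$. ∎

### B.2 Proof of Proposition 4.2

*Lipschitz barriers.* Let $c$, $T$ and $u$ be as in Lemma 4.1. While $(\Lambda,Z+\Lambda)$ stays in $D$, Itô's formula shows that the finite-variation part of $u(\Lambda,Z+\Lambda)$ is
$$(u_t+u_y)\,d\Lambda+\tfrac12u_{yy}\,d\langle Z\rangle\ \le\ \Big\{u_t+u_y+\frac2\nu(Z+\Lambda)u_{yy}\Big\}\,d\Lambda=0 .$$
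The inequality uses (4) and Lemma 4.1(c).

For large $j$, let $S_j$ be the first time at which $Z\ge c(\Lambda)-1/j$ or $\Lambda\ge T-1/j$, capped at $j$. Up to $S_j$, the process $u(\Lambda,Z+\Lambda)$ is a bounded supermartingale. Its expected value at $S_j$ is therefore at most $u(0,0)$.

If $Z$ reaches $c(\Lambda)$ while $\Lambda<T$, then $S_j$ increases to the first such time. On that event, the value at $S_j$ tends to one by Lemma 4.1(b). Fatou's lemma gives

$$P\big(\exists s:\ \Lambda_s<T,\ Z_s\ge c(\Lambda_s)\big)\le u(0,0).\tag{7}$$

*General barriers.* If $c(0)<0$, the right side of the proposition equals one. Assume that $c(0)\ge0$, and let $E=\{\exists s:Z_s>c(\Lambda_s)\}$.

By (4), $Z$ is almost surely constant on every interval on which $\Lambda$ is constant. If $c=\infty$ on $(0,\infty)$, it follows that $P(E)=0$. Otherwise let $T_\infty=\sup\{t:c(t)<\infty\}>0$. For large $m$, define
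$$T_m=\min\{m,\,T_\infty-2/m\},\qquad c_m(t)=\frac1m+m\int_t^{t+1/m}c(s)\,ds .$$
On $[0,T_m]$, the function $c_m$ is positive, Lipschitz and nondecreasing, and
$$c(t)<c_m(t)\le c(t+1/m)+1/m .$$

Let $E_m=\{\exists s:\Lambda_s<T_m,\ Z_s\ge c_m(\Lambda_s)\}$, so that $E_m\subset E$. Conversely, suppose that $Z_s>c(\Lambda_s)$. We may take $s$ to be the first time at which $\Lambda$ has this value. Then $s>0$, because $Z_s>0$. By continuity there is $s'<s$ with $Z_{s'}>c(\Lambda_s)$, and necessarily $\Lambda_{s'}<\Lambda_s\le T_\infty$. The time $s'$ shows that $E_m$ occurs for all large $m$. Hence

$$P(E_m)\longrightarrow P(E).\tag{8}$$

Applying (7) to $c_m$ and using $c_m>c$ gives $P(E_m)\le P(\exists t:Q_t-t>c(t))$. Now let $m\to\infty$. ∎

### B.3 Proof of Theorem 4.3

*Upper bound.* By (3), the pair $(Z_t,t)$ is $\nu$-admissible. If $\|M_t\|>g(t)$, then $Z_t>g(t)^2-t\ge c_g(t)$. Apply Proposition 4.2.

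*Lower bound.* Let $W$ be a Brownian motion in $\mathbb R^{\nu+1}$. From any nonzero starting point, consider

$$dM_t=\nu^{-1/2}\Big(I-\frac{M_tM_t^\top}{\|M_t\|^2}\Big)dW_t.\tag{9}$$

The covariance is $1/\nu$ times a projection of rank $\nu$, so (2) holds. Itô's formula gives $d\|M_t\|^2=dt$. The coefficients are smooth away from zero, so the solution exists for all times and keeps $\|M_t\|^2-t$ constant.

Run $B/\sqrt\nu$ in the first $\nu$ coordinates until a stopping time $\zeta$, and follow (9) afterwards. If $B_\zeta\ne0$ on $\{\zeta<\infty\}$, this defines a member of $\mathcal M_\nu$. Whenever $Q_\zeta-\zeta>c_g(\zeta)$, there is $s\ge\zeta$ with
$$g(s)^2-s<Q_\zeta-\zeta=\|M_s\|^2-s ,$$
so $M$ crosses $g$. It remains to choose $\zeta$.

Suppose first that $c_g(0)<0$. Pick $s$ with $g(s)^2<s$, and take a deterministic $\zeta\in(0,s-g(s)^2)$. Then $Q_\zeta-\zeta\ge-\zeta>g(s)^2-s\ge c_g(\zeta)$, so the crossing has probability one.

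Suppose next that $c_g(0)\ge0$. If $c_g=\infty$ on $(0,\infty)$, the claimed value is zero and there is nothing to prove. Otherwise construct $c_m$ and $T_m$ from $c_g$ as in Section B.2. Let $\zeta$ be the first $t<T_m$ with $Q_t-t\ge c_m(t)$, and $\zeta=\infty$ if there is none. Since $c_m>c_g$, the crossing probability is at least $P(\zeta<\infty)$. By (8) for the pair $(Q_t-t,t)$, this tends to the claimed value. ∎

### B.4 Proof of Proposition 4.5

Fix $r>1$ and put $c=r^2-1$. The process $X_\theta=B_{c(e^\theta-1)}/\sqrt{\nu ce^\theta}$ solves
$$dX_\theta=-\tfrac12X_\theta\,d\theta+\nu^{-1/2}dW_\theta,\qquad X_0=0,$$
for a Brownian motion $W$ in $\mathbb R^\nu$. Its law does not depend on $r$. Let $\tau$ be its exit time from the open unit ball.

With $t=c(e^\theta-1)$, the condition $Q_t-t\ge c$ becomes $\|X_\theta\|\ge1$, and $t\le1$ becomes $\theta\le\theta_r$. Thus $P(R_\nu\ge r)=P(\tau\le\theta_r)$.

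In the variable $z=\nu\|x\|^2/2$, the generator of $X$ is $z\partial_z^2+(\nu/2-z)\partial_z$. By Kummer's equation, $e^{-\lambda\theta}\,{}_1F_1(\lambda;\nu/2;\nu\|X_\theta\|^2/2)$ is a bounded martingale up to $\tau$. Optional stopping gives the Laplace transform. Letting $\lambda\downarrow0$ shows that $\tau<\infty$, and hence $R_\nu>1$, almost surely. Also $P(\tau=\theta)\le P(\|X_\theta\|=1)=0$, so the law of $R_\nu$ is continuous.

Now let $\nu=1$. Girsanov's theorem gives
$$P(\tau\le\theta)=\mathbb E_{\rm BM}\Big[\exp\Big(-\frac14+\frac\tau4-\frac18\int_0^\tau X_s^2\,ds\Big);\ \tau\le\theta\Big],$$
where $X$ is a standard Brownian motion under $\mathbb E_{\rm BM}$. On $\{\tau\le\theta\}$, the exponent lies between $-1/4$ and $(\theta-1)/4$. The reflection principle gives
$$P_{\rm BM}(\tau\le\theta)=4\sum_{j\ge0}(-1)^j\,\bar\Phi\big((2j+1)/\sqrt\theta\big).$$
Truncating this alternating series proves (5).

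Finally, $1/\theta_r=r^2-\frac12+O(r^{-2})$. Hence $\bar\Phi(\theta_r^{-1/2})\sim e^{1/4}\bar\Phi(r)$, which gives the tail equivalence. ∎

## C PROOFS FOR DISCRETE-TIME MARTINGALES

### C.1 Continuous interpolation and its clock

**Lemma C.1 (Interpolation).** *Suppose that $\|d_k\|\le b$. There is a copy of $(d_k,\Sigma_k)_{k\ge1}$ and a filtration $(\mathcal G_s)_{s\ge0}$ with the following properties. Given $\mathcal G_{k-1}$, the vector $d_k$ has mean zero and covariance $\Sigma_k$. Moreover,*
$$M_s:=M_{k-1}+\mathbb E[d_k\mid\mathcal G_s],\qquad s\in[k-1,k],$$
*is a continuous martingale that agrees with the partial sums at integer times.*

*Proof.* Let $\kappa_k$ be a regular conditional law of $d_k$ given $\mathcal F_{k-1}$. In the sequence $\kappa_1,d_1,\kappa_2,d_2,\dots$, the conditional law of $d_k$ given the preceding terms is $\kappa_k$.

We rebuild this sequence from a real Brownian motion $W$ and independent uniforms, using (F3). At time $k-1$, draw $\kappa_k$ from its conditional law given the preceding terms, using a fresh uniform. Then set $d_k=f(\kappa_k,W_k-W_{k-1})$, where $f$ is Borel and $f(\kappa,\cdot)$ sends the standard normal law to $\kappa$. Let $(\mathcal G_s)$ be the usual augmentation of the filtration generated by $W$ and the uniforms used so far.

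On $[k-1,k)$, the conditional mean $\mathbb E[d_k\mid\mathcal G_s]$ is a Gaussian convolution of a bounded function, evaluated at $W_s-W_{k-1}$. It is therefore continuous. It vanishes at $k-1$, and it tends to $d_k$ as $s\uparrow k$ by martingale convergence. ∎

Let $A$ be the trace variation of this interpolation. For every stopping time $S\in[k-1,k]$,

$$\|M_S-M_{k-1}\|\le b,\qquad \mathbb E[A_k-A_S\mid\mathcal G_S]=\mathbb E[\|d_k\|^2\mid\mathcal G_S]-\|\mathbb E[d_k\mid\mathcal G_S]\|^2\le b^2.\tag{10}$$

In particular, $\mathbb E[A_k-A_{k-1}\mid\mathcal G_{k-1}]=\operatorname{Tr}\Sigma_k$. The next lemma is a form of the classical energy inequality for increasing processes.

**Lemma C.2 (Concentration of a clock).** *Let $C$ be continuous, adapted and nondecreasing, with $C_0=0$. Suppose that $\mathbb E[C_k-C_S\mid\mathcal G_S]\le h^2$ for every $k$ and every stopping time $S\in[k-1,k]$. Put $\bar C_k=\sum_{j\le k}\mathbb E[C_j-C_{j-1}\mid\mathcal G_{j-1}]$. For $\eta,x>0$ and either choice of sign, with probability at least $1-e^{-x}$,*
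$$\pm(C_k-\bar C_k)\le\eta\,\bar C_k+(1+\eta^{-1})h^2x\qquad\text{for all }k.$$

*Proof.* Fix $k$ and condition on $\mathcal G_{k-1}$. Write $X=C_k-C_{k-1}$ and $m=\mathbb EX$. For integers $p\ge2$,
$$X^p=p(p-1)\int_{k-1}^k(C_k-C_s)(C_s-C_{k-1})^{p-2}\,dC_s .$$
In expectation, $C_k-C_s$ may be replaced by its optional projection, which is at most $h^2$. Thus $\mathbb EX^p\le ph^2\,\mathbb EX^{p-1}$, and by induction $\mathbb EX^p\le p!\,h^{2(p-1)}m$.

Take $\lambda=\eta/\{(1+\eta)h^2\}$. Then
$$\mathbb Ee^{\lambda X}\le1+\frac{\lambda m}{1-\lambda h^2}\le e^{\lambda(1+\eta)m},\qquad \mathbb Ee^{-\lambda X}\le1-\lambda m+\lambda^2h^2m\le e^{-\lambda(1-\eta)m}.$$
Hence $\exp[\lambda\{\pm(C_k-\bar C_k)-\eta\bar C_k\}]$ is a supermartingale for either sign. Ville's inequality finishes the proof. ∎

### C.2 Proof of Theorem 5.1

Work with the interpolation, and put $Z=\|M\|^2-A$. By (F1), $d\langle Z\rangle\le4\|M\|^2dA$.

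**Part (c).** The pair $(Z,A)$ is $1$-admissible. Proposition 4.2, applied to $c_g$, bounds the probability that $\|M_s\|>g(A_s)$ for some $s$ by $\Pi_1(g)$.

By (10) and Lemma C.2, with probability at least $1-\beta$,
$$A_k\le(1+\eta)V_k+(1+\eta^{-1})b^2\log(1/\beta)\qquad\text{for all }k.$$
Since $g$ is nondecreasing, a union bound gives (c).

**Part (b).** Let $x=\log(1/\beta)$, $\eta=b\sqrt x/\sigma$ and $s_0=(\sigma+b\sqrt x)^2$. When $V_k\le\sigma^2$, the argument of $g$ in (c) is at most $s_0$. Take $g=r\sqrt{s_0}$ on $[0,s_0]$ and $g=\infty$ afterwards. Theorem 4.3 and Brownian scaling give $\Pi_1(g)=P(R_1>r)$.

**Part (a).** Before interpolating, replace $d_k$ by $d_k\mathbf 1\{V_k\le\sigma^2\}$. The indicator is predictable, so we may assume that $V_k\le\sigma^2$ for all $k$.

The interpolation need not respect the operator-norm constraint between integer times. We therefore build a larger clock for which (4) holds. Put $h=b\sqrt\nu$ and $y_0=2h\sigma$, and define
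$$L_s=\frac\nu4\int_0^s\frac{d\langle Z\rangle}{\|M\|^2+y_0},\qquad \Lambda_s=y_0+L_s+\max_{u\le s}(A_u-L_u).$$

*Step 1: admissibility.* We have $d\Lambda\ge dL$ and $\Lambda\ge y_0+A$. Hence $Z+\Lambda\ge\|M\|^2+y_0$, and
$$d\langle Z\rangle=\frac4\nu(\|M\|^2+y_0)\,dL\le\frac4\nu(Z+\Lambda)\,d\Lambda .$$
Prefix an interval on which $Z=0$ and $\Lambda$ rises from $0$ to $y_0$. The resulting pair is $\nu$-admissible.

*Step 2: increments of $L$.* Since $dL\le\nu\,dA$, (10) shows that both $L$ and $A$ satisfy the hypothesis of Lemma C.2 with this $h$.

Fix $k$, and write $m=\|M_{k-1}\|$ and $a=(m-b)_+$. We have
$$Z_k-Z_{k-1}=2\langle M_{k-1},d_k\rangle+2\int_{k-1}^k\langle M_s-M_{k-1},dM_s\rangle .$$
Given $\mathcal G_{k-1}$, the two terms have $L_2$ norms at most $2m\sqrt{v_k/\nu}$ and $2b\sqrt{v_k}$. Their sum is $2(m+h)\sqrt{v_k/\nu}$. Also $\|M_s\|\ge a$ on $[k-1,k]$, and $m+h\le a+2h$. Therefore
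$$\mathbb E[L_k-L_{k-1}\mid\mathcal G_{k-1}]\le v_k\frac{(a+2h)^2}{a^2+y_0}\le v_k\Big(1+\frac{4h^2}{y_0}\Big)=v_k\Big(1+\frac{2h}\sigma\Big),$$
where the second inequality is Cauchy–Schwarz. In particular, $\bar L_k$ and $\bar A_k$ are at most $(\sigma+h)^2$.

*Step 3: size of the clock.* Let $x=\log(3/\beta)>1$. Apply Lemma C.2 three times with $\eta=h\sqrt x/(\sigma+h)$. With probability at least $1-\beta$, for all $k$,
$$A_k-\bar A_k\le\varepsilon,\qquad|L_k-\bar L_k|\le\varepsilon,\qquad\text{where }\varepsilon=2(\sigma+h)h\sqrt x+h^2x .$$
On this event, for $u\in[j-1,j]$ and $j\le k$,
$$A_u+L_k-L_u\le\bar A_j+\bar L_k-\bar L_{j-1}+3\varepsilon\le\operatorname{Tr}\Sigma_j+\Big(1+\frac{2h}{\sigma}\Big)V_k+3\varepsilon .$$
Using $\operatorname{Tr}\Sigma_j\le h^2$ and $V_k\le\sigma^2$, we obtain
$$\Lambda_k\le\sigma^2+4h\sigma+h^2+3\varepsilon\le\sigma^2+10\sigma h\sqrt x+10h^2x\le s_0:=(\sigma+5h\sqrt x)^2 .$$

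*Step 4: conclusion.* If $\Lambda_k\le s_0$ and $\|M_k\|^2>r^2s_0$, then $Z_k>(r^2-1)s_0$, because $A_k\le\Lambda_k$. Apply Proposition 4.2 with $c=(r^2-1)s_0$ on $[0,s_0]$ and $c=\infty$ afterwards. By Brownian scaling, the probability that this happens for some $k$ is at most $P(R_\nu>r)$. Adding the failure probability from Step 3 proves (a). ∎

### C.3 Proof of Theorem 5.3

*Upper bound.* Fix $r'\in(1,r)$ and $\beta\in(0,1)$. For $\varepsilon>0$, let $d'_{n,k}$ be $d_{n,k}\mathbf 1\{\|d_{n,k}\|\le\varepsilon\}$ minus its conditional mean. Then $\|d'_{n,k}\|\le2\varepsilon$. Its conditional covariance is dominated by that of $d_{n,k}$, so $V'_{n,n}\le V_{n,n}$.

The martingale with increments $d_{n,k}-d'_{n,k}$ has predictable trace variation bounded by the Lindeberg sum in Assumption 5.2. By (F4), its maximum norm tends to zero in probability.

Choose $\varepsilon$ so small that
$$r'\big\{\sqrt{1+\varepsilon}+10\varepsilon\sqrt{\nu\log(3/\beta)}\big\}<r .$$
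Theorem 5.1(a), with $\sigma^2=1+\varepsilon$ and $b=2\varepsilon$, bounds the limit superior by $P(R_\nu>r')+\beta$. Let $\beta\downarrow0$ and $r'\uparrow r$, and use the continuity in Proposition 4.5.

*Lower bound.* In $\mathbb R^{\nu+1}$, draw each step uniformly from $\{\pm e_i/\sqrt n:i\le\nu\}$ until $\|M_{n,k}\|^2-k/n>r^2-1$. Afterwards, replace $e_1,\dots,e_\nu$ at each step by a measurably chosen orthonormal basis of the orthogonal complement of the current position.

Each conditional covariance is a projection of rank $\nu$ divided by $\nu n$, so $v_{n,k}=1/n$. As in Example 3.1, $\|M_{n,n}\|>r$ exactly when the change occurs by step $n$. By Donsker's theorem and Proposition 4.5, this probability tends to $P(R_\nu>r)$. ∎

## D PROOF OF VALIDITY AND SHARPNESS IN ADAPTIVE EXPERIMENTS

### D.1 Proof of Proposition 6.2(a)

Realize the successive outcomes of each arm as an i.i.d. sequence drawn in advance. Set $I_t=\mathbf 1\{U_t\le\pi_t(1)\}$ for independent uniforms $U_t$. Arm 1 is pulled whenever $U_t\le c_\pi t^{-\xi}$, and arm 0 whenever $U_t>1-c_\pi t^{-\xi}$. Both events occur infinitely often, and neither depends on the policy.

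The strong law now gives $\hat\mu_a\to\mu_a$ and $\hat\gamma_a\to\gamma_a$ almost surely as $t\to\infty$, uniformly over the allowed policies. Let $\gamma_{\min}$ be the infimum of $\hat\gamma_a$ over both arms and all numbers of pulls. It is almost surely positive and does not depend on the policy.

Direct computation gives $\mathbb E[\varphi_t\mid\mathcal F_{t-1}]=\Psi$. Bounding the conditional variance by the second moment of the importance-weighted term yields
$$\operatorname{Tr}\Sigma_t\le\sum_a\frac{\gamma_a+\|\hat\mu_a-\mu_a\|^2}{\pi_t(a)},\qquad\text{so}\qquad\frac{\operatorname{Tr}\Sigma_t}{\hat s_t^2}\le\max_a\frac{\gamma_a+\|\hat\mu_a-\mu_a\|^2}{\hat\gamma_a}.$$
The last expression is almost surely bounded and tends to one, uniformly over policies. Averaging over $t\le n$ verifies the budget condition in Assumption 5.2.

Let $p_t=\min_a\pi_t(a)\le1/2$. Then $\|\varphi_t-\Psi\|\le4+2/p_t\le4/p_t$ and $\hat s_t^2\ge\min_a\hat\gamma_a/p_t$. Hence
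$$\|d_{n,t}\|\le4\big(np_t\min_a\hat\gamma_a\big)^{-1/2}\le4\big(c_\pi n^{1-\xi}\gamma_{\min}\big)^{-1/2}.$$
The middle expression is predictable, and the last tends to zero almost surely. The Lindeberg sum therefore vanishes for all large $n$. Corollary 6.1 applies. ∎

### D.2 Proof of Proposition 6.2(b)

It suffices to treat a constant $r\in(1,q_{1,\alpha})$. For such $r$ we have $P(R_1>r)>\alpha$.

*The instance.* Take $K(y,y')=\mathbf 1\{y=y'\}$ on $\mathbb N$ and an integer $D\ge2$. Let $P_1$ be uniform on $\{1,2\}$ and $P_0$ be uniform on $\{3,\dots,D+2\}$. The feature covariance of arm 1 is $\Gamma_1=\frac12e\otimes e$ for a unit vector $e$. The covariance $\Gamma_0$ of arm 0 has trace $1-1/D$ and operator norm $1/D$, and $\Gamma_0e=0$.

Let $M^\circ_k=\sum_{t\le k}d^\circ_t$ be the martingale obtained by using $\mu_a,\gamma_a$ in place of their estimates. The conditional covariance of $d_t^\circ$ is $S_t/n$, where $S_t$ is $\Gamma_1/\pi_t(1)+\Gamma_0/\pi_t(0)$ divided by its trace. Direct calculation gives
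$$\langle e,S_te\rangle=\frac D{D+2}\ \text{ if }\pi_t(1)=\frac1D,\qquad \|S_t\|_{\rm op}\le\frac1{D-1}\ \text{ if }\pi_t(1)=1-\frac1D .$$

*The policy.* Fix $\eta>0$. The process $Z_k=\|M_k^\circ\|^2-k/n$ is a martingale. Let $\zeta$ be the first $k$ with $Z_k>r^2-1+\eta$. Set $\pi_t(1)=1/D$ for $t\le\zeta$ and $\pi_t(1)=1-1/D$ afterwards. For the chosen instance, this is a fixed function of the past observations.

*Before the switch.* Up to $\zeta$, the increments agree with the i.i.d. increments of the design that never switches. Moreover, $Z_k\ge\langle e,M_k^\circ\rangle^2-k/n$. Donsker's theorem gives
$$\liminf_{n\to\infty}P(\zeta\le n)\ge p_{D,\eta}:=P\Big(\max_{t\le1}\Big\{\frac D{D+2}B_t^2-t\Big\}>r^2-1+\eta\Big).$$

*After the switch.* The increment of $Z$ is $2\langle M^\circ_{t-1},d_t^\circ\rangle+\|d_t^\circ\|^2-1/n$. For $t>\zeta$, its conditional second moment is at most
$$\frac{8\|M_{t-1}^\circ\|^2}{n(D-1)}+\frac{C_D}{n^2},$$
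where $C_D$ depends only on $D$. Since $\mathbb E\|M^\circ_{t-1}\|^2\le1$,
$$\mathbb E(Z_n-Z_{\zeta\wedge n})^2\le\frac8{D-1}+\frac{C_D}n .$$
Chebyshev's inequality then yields

$$\liminf_{n\to\infty}P\big(\|M_n^\circ\|^2>r^2+\eta/2\big)\ge p_{D,\eta}-\frac{32}{\eta^2(D-1)}.\tag{11}$$

*Estimated quantities.* The propensities are at least $1/D$. By Section D.1, $\|d_{n,t}-d_t^\circ\|\le\varepsilon_t/\sqrt n$ for predictable $\varepsilon_t$ that are almost surely bounded and tend to zero, uniformly over policies. The difference martingale thus has predictable variation tending to zero. By (F4), $\|M_{n,n}-M_n^\circ\|\to0$ in probability.

Consequently, the right side of (11) is also a lower bound for $\liminf_nP(\|M_{n,n}\|>r)$, the limiting miscoverage of the smaller ball. As $D\to\infty$ and then $\eta\downarrow0$, that bound tends to $P(R_1>r)>\alpha$. Some fixed $D$ and $\eta$ therefore give the required experiment. ∎
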